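\documentclass[11pt]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage{fullpage}

\begin{document}
\pagestyle{plain}

\title{A Short Proof of the Alternation Bound\\ for Optimal Binary Prefix Free Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Barbay (2016): an optimal binary prefix free code for $n$ unsorted positive weights can be computed in $O(n(1+\lg\alpha))$ unit cost operations. The alternation $\alpha$ counts how often Huffman's procedure passes from a leaf to an internal node. The original algorithm manipulates batches of nodes of unknown weight in five phases and searches among them. We replace this by two formulas. One gives the weight of a node from partial sums of the input. The other gives, up to an error of two, the number of internal nodes lighter than a threshold. We also prove the matching lower bound for algebraic decision trees, for every $n\ge2$ and $\alpha\in[1..n-1]$, by counting outputs. The only results we import are the classical construction of Huffman codes and linear time selection.
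\end{abstract}

\begin{center}
\begin{minipage}{.9\textwidth}
\noindent{\bf Keywords:} Adaptive Analysis, Alternation, Deferred Data Structure, Huffman Code, Selection.
\end{minipage}
\end{center}

\section{Introduction}

Consider $n\ge2$ messages with positive weights $W[1..n]$. A binary \emph{prefix free code} gives each message a string of bits, none of which begins another. It is \emph{optimal} if the lengths $L[1..n]$ of these strings minimize the \emph{cost} $\sum_a L[a]W[a]$. Equivalently, the messages are the leaves of a binary tree, and $L[a]$ is the depth of leaf $a$. Such a tree is easy to find once the weights are sorted. We are concerned with how much of the sorting can be avoided.

\subsection{Previous works}

Huffman~\cite{Huffman} showed that repeatedly joining the two lightest nodes yields an optimal tree, which takes $O(n\lg n)$ operations. Less is needed in several situations.
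\begin{itemize}
\item For sorted weights, van Leeuwen~\cite{Leeuwen} obtained $O(n)$ operations by keeping leaves and internal nodes in two queues.
\item For unsorted weights, Belal and Elmasry~\cite{BE} give a bound of $O(kn)$, where $k$ is the number of distinct code lengths produced. They evaluate only a few internal nodes, using selection.
\item Also for unsorted weights, Barbay~\cite{Barbay} introduced the \emph{alternation} $\alpha$, the number of times van Leeuwen's algorithm takes an internal node right after a leaf, and gave the bound $\Theta(n(1+\lg\alpha))$. His algorithm, \texttt{GDM}, accesses the weights through the deferred data structure of Karp, Motwani and Raghavan~\cite{KMR}, extended with partial sums. We know of no other approach to this bound.
\end{itemize}

\subsection{Contributions}

Most of the complication of \texttt{GDM} lies in maintaining a forest whose weights are partly unknown, and in searching it for the point where the next leaf enters. \emph{Can that point be calculated instead?} It can, up to two positions, and this leads to a short proof of the whole theorem.

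Operations have unit cost, and writing the $n$ lengths takes $n$ of them. Our algorithm only adds, subtracts, halves and compares weights. An algebraic decision tree branches on the signs of polynomials in the weights and has an output at each leaf.

\begin{theorem}[Barbay~\cite{Barbay}]\label{thm:main}
A deterministic algorithm computes an optimal binary prefix free code for any $n\ge2$ unsorted positive weights in $O(n(1+\lg\alpha))$ operations, without being told their alternation $\alpha$. Conversely, for all $n\ge2$ and $\alpha\in[1..n-1]$, every algorithm in the algebraic decision tree model performs $\Omega(n(1+\lg\alpha))$ operations on some instance of size $n$ and alternation exactly $\alpha$.
\end{theorem}

\begin{proof}
Algorithm~\ref{alg} is correct (Lemma~\ref{lem:correct}) and takes $T\in O(n(1+\lg\alpha)+\alpha^2\lg^2n)$ operations (Lemma~\ref{lem:time}). If it has not finished after $n\lceil\lg n\rceil$ operations, abandon it and run Huffman's algorithm. The total is then $O(\min\{T,n\lg n\})$. If $\alpha\le n^{1/3}$, then $\alpha^2\lg^2n\in O(n)$, and otherwise $n\lg n<3n\lg\alpha$. This proves the upper bound.

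For $\alpha\ge2$ the lower bound is Lemma~\ref{lem:lower}, which counts only tests. For $\alpha=1$ it is the cost of writing the output. \qed
\end{proof}

Section~\ref{sec:solution} presents the two formulas, the data structure and the algorithm. Section~\ref{sec:analysis} proves the upper and lower bounds. Section~\ref{sec:discussion} compares the proof with the original one and traces its ingredients.

\section{Solution}\label{sec:solution}

\subsection{General Intuition}

Let $w_1\le\dots\le w_n$ be the sorted weights. We use the following form of the procedure of Huffman and van Leeuwen as a reference. A pool initially holds the leaves $1,\dots,n$, of weights $w_1,\dots,w_n$. Remove a lightest node, $2n-1$ times in all. After removal number $2j$, add to the pool the internal node $j$, whose children are the last two nodes removed and whose weight is the sum of theirs. Ties go to leaves,\footnote{This is the rule followed in~\cite[Example~2]{Barbay}. For the opposite rule, exchange strict and weak comparisons of weights in Lemma~\ref{lem:basic}(c), in the definitions of $R$, $R^+$ and $N$, and in the test $x\le y$ of Algorithm~\ref{alg}.} and then to the smaller index. The resulting tree is optimal~\cite{Huffman}.

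The $t$-th node removed has \emph{position} $t$, and we call its weight $z_t$. Internal node $j$ thus weighs $s_j=z_{2j-1}+z_{2j}$.

\begin{definition}[\cite{Barbay}]
The \emph{signature} is the string of length $2n-1$ whose $t$-th letter is $E$ if position $t$ holds a leaf and $I$ otherwise. A \emph{block} is a maximal run of equal letters. We write $e_t$ and $i_t$ for the numbers of $E$s and $I$s among the first $t$ letters.
\end{definition}

\begin{lemma}\label{lem:basic}
The following properties hold.
\begin{enumerate}
\item[(a)] The sequences $(z_t)$ and $(s_j)$ are nondecreasing, and the nodes of each kind are removed in order of index.
\item[(b)] Internal node $j$ has position greater than $2j$. Hence $2i_t<t$, that is $e_t>i_t$, for all $t\ge1$.
\item[(c)] Leaf $r$ precedes internal node $j$ if and only if $w_r\le s_j$.
\item[(d)] Apart from position $1$, the weights in an $E$-block are within a factor of two of each other.
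\end{enumerate}
\end{lemma}

\begin{proof}
(a) Each removal takes a lightest node, and a new node outweighs the one just removed. So $(z_t)$ is nondecreasing, hence so is $(s_j)$, and the tie rule gives the order.

(b) Node $j$ enters the pool after $2j$ removals.

(c) If the leaf comes first, apply (a). Otherwise node $j$ was preferred to it, so $s_j<w_r$.

(d) Let $t\ge2$ lie in an $E$-block. Internal node $\lfloor t/2\rfloor$ weighs at most $2z_t$. By (b) its position is at least $t$, so it follows the block. By (a), no weight in the block exceeds $2z_t$. \qed
\end{proof}

The signature determines the shape of the tree, so we aim to write it down block by block. By (c), an $E$-block ends when the leaves become heavier than the next internal node, so we must be able to \emph{weigh} that node. An $I$-block ends when the internal nodes lighter than the next leaf are exhausted, so we must be able to \emph{count} them. Define
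\begin{align*}
P(r)&=w_1+\dots+w_r, & Z(t)&=z_1+\dots+z_t,\\
R(x)&=|\{r:w_r<x\}|, & N(x)&=|\{j:s_j<x\}|,
\end{align*}
with $P(0)=Z(0)=0$, and let $R^+(x)=|\{r:w_r\le x\}|$. The functions $P$, $R$ and $R^+$ concern only the input. The next lemma reduces both tasks to them.

\begin{lemma}\label{lem:formulas}
Let $H=\lceil\lg n\rceil$ and $K(x)=\sum_{h=1}^{H}R(x/2^h)/2^h$. For all $t\in[1..2n-1]$ and $x>0$,
\begin{gather}
Z(t)=P(e_t)+Z(2i_t),\label{eq:weigh}\\
\lfloor K(x)\rfloor\le N(x)\le\lfloor K(x)\rfloor+2.\label{eq:count}
\end{gather}
\end{lemma}

\begin{proof}
The first $t$ positions hold the first $e_t$ leaves and the first $i_t$ internal nodes. The children of the latter fill the first $2i_t$ positions. This gives~\eqref{eq:weigh}.

The nodes lighter than $x/2$ fill the first $m=R(x/2)+N(x/2)$ positions. So $s_j<x$ if $2j\le m$, and $s_j\ge x$ if $2j-1>m$. Hence $N(x)$ is $\lfloor m/2\rfloor$ or $\lceil m/2\rceil$, that is,
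\[
\bigl|N(x)-\tfrac12R(x/2)-\tfrac12N(x/2)\bigr|\le\tfrac12 .
\]
Apply this to $x/2^h$, divide by $2^h$, and sum over $h\in[0..H-1]$. The terms in $N$ telescope, leaving
\[
\bigl|N(x)-K(x)-N(x/2^H)/2^H\bigr|<1 .
\]
As $0\le N(x/2^H)<n\le2^H$, we get $K(x)-1<N(x)<K(x)+2$. Since $N(x)$ is an integer, \eqref{eq:count} follows. \qed
\end{proof}

To \emph{evaluate} $Z(t)$ means to apply~\eqref{eq:weigh} until position $0$ is reached. By Lemma~\ref{lem:basic}(b) the positions decrease, so only the first $t$ letters of the signature are needed.

\begin{example}
The weights $1,2,3,4,5,5,6,7$ of~\cite{Barbay} have signature $EEEIEEEEIEIIIII$. The evaluation of $Z(14)$ visits positions $14,12,8,2$ and returns $P(8)+P(8)+P(7)+P(2)=95$.
\end{example}

\begin{example}
Take $64$ weights equal to $1$ and one equal to $20$. Then $K(20)=32+16+8+4=60$, and exactly $60$ internal nodes precede the last leaf.
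\end{example}

\subsection{Deferred Data Structure}

A \emph{query} asks for $P(r)$ with $r\ge1$, for $R(x)$, or for $R^+(x)$. Its \emph{index} is $r$ in the first case, and its answer in the other two. We answer queries by lazy median splitting, as in~\cite{KMR,Barbay}. What matters here is that the splitting is paid for by the number of distinct indices, however many queries there are.

\begin{lemma}\label{lem:dds}
Given the messages in an unsorted array, $q\ge1$ queries with at most $p$ distinct indices can be answered online in $O(n(1+\lg p)+q\lg n)$ operations. The array is permuted in the process. Once $P(r)$ has been asked, its first $r$ cells keep total weight $P(r)$.
\end{lemma}

\begin{proof}
Consider the binary tree of array segments with root $[1..n]$, in which a segment $[a..b]$ with $a<b$ has children $[a..m]$ and $[m+1..b]$, where $m=\lfloor(a+b)/2\rfloor$. Each query walks from the root to a single cell. The first walk through $[a..b]$ \emph{splits} it: by linear time selection~\cite{BFPRT}, it moves the $m-a+1$ lightest messages of the segment to the left child, and records the sum and the maximum of their weights. By induction, every segment $[a..b]$ reached holds $w_a,\dots,w_b$ in some order from then on. In particular the recorded maximum is $w_m$.

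For $P(r)$, walk to cell $r$, and add to its weight the sums recorded where the walk turned right. This cell and those left children partition $[1..r]$, which also proves the last claim. For $R(x)$, turn right exactly when $w_m<x$. The walk ends at cell $\min\{R(x)+1,n\}$, and one more comparison gives the answer. For $R^+(x)$, use $w_m\le x$ instead.

Without the splits, the walks cost $O(q\lg n)$. They end in at most $2p$ distinct cells. So at depth $d$ they split at most $2p$ segments, which are disjoint and have $O(n/2^d)$ cells each. The splits therefore cost $O(\sum_{d\ge0}\min\{n,pn/2^d\})=O(n(1+\lg p))$. \qed
\end{proof}

\subsection{Algorithm ``\texttt{Weigh-and-Count}''}

Algorithm~\ref{alg} grows a string $S$, which contains $e$ letters $E$ and $i$ letters $I$. With each letter appended, it updates these two counters and stores their values for use in~\eqref{eq:weigh}.

\begin{algorithm}[ht]
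\caption{\texttt{Weigh-and-Count}}\label{alg}
\begin{algorithmic}[1]
\STATE $S\gets EE$
\WHILE{$e<n$}
  \IF{$e=i+1$}
    \STATE append one $E$ \label{line:forced}
  \ELSE
    \STATE $x\gets P(e+1)-P(e)$; \quad $y\gets Z(2i+2)-Z(2i)$
    \STATE \textbf{if} $x\le y$ \textbf{then} append $R^+(y)-e$ letters $E$ \label{line:E}
    \STATE \textbf{else} append $\max\{1,\lfloor K(x)\rfloor-i\}$ letters $I$ \label{line:I}
  \ENDIF
\ENDWHILE
\STATE append $n-1-i$ letters $I$, then evaluate $Z(2n-2)$ \label{line:last}
\STATE \textbf{return} the tree described by $S$, with the message in cell $r$ at leaf $r$
\end{algorithmic}
\end{algorithm}

In the tree described by $S$, leaf $r$ is the $r$-th $E$, and the $j$-th $I$ is the parent of positions $2j-1$ and $2j$. The evaluation in line~\ref{line:last} is made only for its effect on the array.

\begin{lemma}\label{lem:correct}
Algorithm~\ref{alg} returns an optimal tree.
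\end{lemma}

\begin{proof}
We check that $S$ is always a prefix of the signature. If $e=i+1$, the next position is $2i+2$. By Lemma~\ref{lem:basic}(b) this is too early for internal node $i+1$, so the next letter is $E$. Otherwise $|S|\ge2i+2$, both values of $Z$ can be evaluated, and $x=w_{e+1}$ and $y=s_{i+1}$. Now use Lemma~\ref{lem:basic}(c).
\begin{itemize}
\item If $x\le y$, the signature continues with exactly $R^+(y)-e\ge1$ letters $E$.
\item If $x>y$, it continues with exactly $N(x)-i\ge1$ letters $I$, and $\lfloor K(x)\rfloor\le N(x)$ by~\eqref{eq:count}.
\end{itemize}
So every iteration extends $S$ correctly, and line~\ref{line:last} completes it.

The returned tree has the shape of the reference tree, but its leaves need not be sorted. For any placement of the messages, the cost is the total weight of the nodes other than the root, that is, of the first $2n-2$ positions. The proof of~\eqref{eq:weigh} uses only the shape. It therefore writes this cost as a sum of terms ``total weight of the first $r$ leaves'', for the very values $r$ at which line~\ref{line:last} asks for $P(r)$. By Lemma~\ref{lem:dds}, each such term equals $P(r)$ in the returned tree, as it does in the reference tree. The two costs are equal. \qed
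\end{proof}

\section{Analysis}\label{sec:analysis}

\subsection{Alternation}

\begin{definition}[\cite{Barbay}]
The \emph{alternation} $\alpha$ is the number of occurrences of $EI$ in the signature.
\end{definition}

The signature begins with $EE$ and ends with $I$. It therefore has $\alpha$ blocks of each kind, and $\alpha\in[1..n-1]$.

\begin{lemma}\label{lem:iterations}
The loop of Algorithm~\ref{alg} runs at most $5\alpha$ times.
\end{lemma}

\begin{proof}
Each iteration appends to a single block. Line~\ref{line:E} finishes its block, and line~\ref{line:forced} cannot run in two consecutive iterations. So an $E$-block takes at most two iterations. During an $I$-block $x$ is fixed, and the block ends when $i=N(x)$. By~\eqref{eq:count} its first iteration reaches $i\ge N(x)-2$, so it takes at most three. \qed
\end{proof}

\subsection{Upper Bound}

Since $p$ appears under a logarithm in Lemma~\ref{lem:dds}, any bound on $p$ that is polynomial in $\alpha$ will do. We can thus afford to evaluate $Z$ and $K$ from scratch each time.

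\begin{lemma}\label{lem:time}
Algorithm~\ref{alg} performs $O(n(1+\lg\alpha)+\alpha^2\lg^2n)$ operations.
\end{lemma}

\begin{proof}
We show that one evaluation of $Z$ or $K$ makes $O(\alpha\lg n)$ queries with $O(\alpha)$ distinct indices.

An evaluation of $Z$ moves left by steps $t\mapsto2i_t$, asking for $P(e_t)$ at each. By Lemma~\ref{lem:basic}(b), a step lands at $0$ or before internal node $i_t$, so each $E$-block is visited at most once. In an $I$-block, $e_t$ is a constant $c$, and the step is $t\mapsto2(t-c)$. This step doubles $2c-t$, which inside the block equals $e_t-i_t\in[1..n]$. So each $I$-block is visited at most $1+\lg n$ times, always with the index $c$.

An evaluation of $K(x)$ makes $\lceil\lg n\rceil$ queries. Two consecutive answers differ only if the interval $[x/2^{h+1},x/2^h)$ between the thresholds contains a weight. One such interval may contain $w_1$. By Lemma~\ref{lem:basic}(d), the other weights meet at most two intervals per $E$-block. So there are at most $2\alpha+2$ distinct answers.

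By Lemma~\ref{lem:iterations}, the algorithm makes $O(\alpha)$ evaluations and $O(\alpha)$ other queries. Apply Lemma~\ref{lem:dds} with $q\in O(\alpha^2\lg n)$ and $p\in O(\alpha^2)$. The remaining work, including writing $S$ and the tree, is $O(n+q)$. \qed
\end{proof}

\subsection{Lower Bound}

We exhibit many instances of alternation $\alpha$, no two of which share an optimal code. The form of the tests plays no role.

\begin{lemma}\label{lem:lower}
Let $n\ge2$ and $\alpha\in[1..n-1]$. Suppose that a decision tree, whose tests have at most three outcomes, outputs optimal code lengths on all instances of size $n$ and alternation $\alpha$. Then it makes at least $\frac n4\log_3\alpha$ tests on one of them.
\end{lemma}

\begin{proof}
Let $m=\lfloor(n-1)/\alpha\rfloor\ge1$, so that $n\le(m+1)\alpha\le2m\alpha$. Form $W$ by concatenating $m$ arbitrary permutations of $(1,4,\dots,4^{\alpha-1})$ and $n-m\alpha\ge1$ further copies of $1$. This gives $(\alpha!)^m$ arrangements of one multiset. Equal weights share an $E$-block by Lemma~\ref{lem:basic}(c). Different weights do not, by Lemma~\ref{lem:basic}(d) and because $w_1=w_2$. So the alternation is exactly $\alpha$.

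We claim that $W[a]<W[b]$ implies $L[a]>L[b]$ in every optimal tree. In such a tree every internal node has two children, and
\begin{equation}\label{eq:exchange}
\text{no node is heavier than a node of smaller depth.}
\end{equation}
Indeed, the second node could not be an ancestor of the first, and exchanging their subtrees would lower the cost. Choose a message $a'\ne a$ of weight $1$. By~\eqref{eq:exchange}, both $a$ and $a'$ have depth at least $d=L[b]$. Suppose that $L[a]=d$, and let $u$ be the node of depth $d$ on the path to $a'$. Either $u=a'$, or the children of $u$ are deeper than $a$ and~\eqref{eq:exchange} applies to them. In both cases $u$ weighs at most $2W[a]$. Exchanging subtrees at equal depth preserves the cost, so we may assume that $u$ is the sibling of $a$. Their parent has depth $d-1$ and weighs at most $3W[a]<W[b]$. This contradicts~\eqref{eq:exchange} and proves the claim.

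Listing the messages by decreasing length therefore sorts their weights, so the output determines the arrangement. The $(\alpha!)^m$ instances thus reach distinct leaves of the decision tree. As $\alpha!\ge\alpha^{\alpha/2}$, one of these leaves has depth at least
\[
m\log_3(\alpha!)\ge\frac{m\alpha}{2}\log_3\alpha\ge\frac n4\log_3\alpha ,
\]
as required. \qed
\end{proof}

\section{Discussion}\label{sec:discussion}

\subsection{Relation to the original proof}

The theorem, the signature, the plan of handling a block at a time through deferred queries, and the use of geometric weights in the lower bound are all Barbay's. The comparison below refers to the arXiv version of~\cite{Barbay}.

\texttt{GDM} builds its tree as it goes. It distinguishes pure from mixed nodes, pairs them in batches with separate cases for odd and even counts, and finds the end of an $I$-block by climbing levels and then running a doubling search. Algorithm~\ref{alg} keeps only a string and its letter counts. Formula~\eqref{eq:weigh} treats all nodes alike, and also places the messages at the end. Formula~\eqref{eq:count} replaces the climb and the search, and its error term absorbs all the parities.

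The proof also avoids two steps of the original which need further argument as written.
\begin{itemize}
\item Lemma~7 of~\cite{Barbay} substitutes $q\in O(\alpha(1+\lg\frac n\alpha))$ into a bound containing $n\lg q$. For constant $\alpha$, this substitution gives only $O(n\lg\lg n)$. Our bound on the number of distinct indices does not depend on $n$.
\item Lemma~9 of~\cite{Barbay} takes the alternation of a multiset of powers of two to be its number of distinct values, which fails for $\{2,4,4\}$. It then applies a sorting bound from the comparison model. Our instances have the exact alternation, and counting outputs covers algebraic tests directly.
\end{itemize}

\subsection{Relation to other previous work}

Evaluating only a few internal nodes by selection is the idea of Belal and Elmasry~\cite{BE}, and the structure in Lemma~\ref{lem:dds} is essentially that of~\cite{KMR}. Formula~\eqref{eq:weigh} is known. Larmore and Przytycka~\cite{LP} express the cost of a tree as one partial sum per level, and Seddighin and Seddighin~\cite[Section~3.4]{SSdyn} follow the same path $t\mapsto2i_t$ in their dynamic algorithm. The halving behind~\eqref{eq:count} is familiar from parallel algorithms that pair the nodes of one range $[2^h,2^{h+1})$ at a time; see~\cite[Section~1]{SSpar}. The exchange property~\eqref{eq:exchange} is classical. What we add to the upper bound is the use of~\eqref{eq:count} in place of a search, and the observation that both formulas involve only $O(\alpha)$ distinct indices.

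\subsection{Perspectives}

Belal and Elmasry asked whether $O(n(1+\lg k))$ operations suffice for codes with $k$ distinct lengths (see~\cite[Section~4.1]{Barbay}). Our proof does not answer this question. Algorithm~\ref{alg} finds the end of every block, whereas the output depends only on the counters at the positions visited by the evaluation of $Z(2n-2)$. It would be interesting to obtain these without the rest of the signature.

\end{document}
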